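\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CS}{C_{\mathcal{S}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

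\title[Second-order representations of the $\Sc$-cone]
{The $\Sc$-cone and the optimal exponent for the size of its second-order
representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naumann and Theobald proved that rational $\Sc$-cones, which include the SONC
cones and the rational SAGE cones, are second-order representable. They asked
for smaller representations and about non-rational exponents. For $m$ terms in
a fixed number $n\ge 2$ of variables, the known constructions treat up to
order $m^{n+2}$ reduced circuits one by one. We give explicit primal and dual
representations with $O(m^n\log H)$ second-order cones, where $H$ is the height
of the exponents, or with $O(m^n)$ three-dimensional power cones. We prove that
the exponent $n$ is optimal, even among all representations by semidefinite
cones or by semialgebraic cones of bounded dimension. We also determine which
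non-rational $\Sc$-cones are second-order representable.
\end{abstract}

\maketitle

\section{Introduction}

A non-negativity certificate is useful in optimization when the functions
admitting it form a cone with a small conic description. For sparse polynomials
and exponential sums, an important class of certificates rests on the
arithmetic-geometric inequality. It goes back to Reznick \cite{reznick} and
comprises the SAGE cone of Chandrasekaran and Shah \cite{cs} and the SONC cone
of Iliman and de Wolff \cite{idw}.

Katth\"an, Naumann and Theobald \cite{knt} unified the two cones as follows. Fix
disjoint finite sets $\emptyset\ne\cA\subseteq\R^n$ and
$\cB\subseteq\N^n\setminus(2\N)^n$, and consider the functions
\begin{equation}\label{eq:f}
 f(x)=\sum_{\alpha\in\cA}c_\alpha|x|^\alpha+\sum_{\beta\in\cB}c_\beta x^\beta ,
 \qquad c\in\R^{\cA\cup\cB}.
\end{equation}

\begin{definition}
We call \eqref{eq:f} an \emph{AG function} if either $c$ vanishes on $\cB$ and
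has at most one negative entry, or $c$ is non-negative on $\cA$ and has at most
one non-zero entry on $\cB$. The \emph{$\Sc$-cone} $\CS(\cA,\cB)$ consists of
the finite sums of non-negative AG functions. It is \emph{rational} if
$\cA\subseteq\Q^n$. In that case, its \emph{height} is the least $H\ge2$ that
bounds the absolute values of the numerators and denominators of all
coordinates of the exponents.
\end{definition}

Throughout, $m=|\cA|+|\cB|$ is the number of terms.

Second-order representability of the SONC cone was shown by Averkov
\cite{averkov} and by Magron and Wang \cite{mw}. Naumann and Theobald \cite{nt}
extended it to all rational $\Sc$-cones and their duals. They use
$2^{\lceil\log_2p\rceil}-1$ matrices of size $2\times2$ for each reduced
circuit, where $p$ is the common denominator of its barycentric coordinates.
Their paper closes with two questions: whether smaller representations exist,
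and whether non-rational $\Sc$-cones are second-order representable.

Later work has lowered the cost of a single circuit. Wang
\cite[Corollary~22]{wang} needs $O(n\log p)$ matrices, and Blanco and
Mart\'inez-Ant\'on \cite{bma} compute minimal representations from mediated
graphs. The number of circuits is unaffected by this. Indeed, Murray, Naumann
and Theobald \cite[Theorem~5.6]{mnt} showed that no reduced circuit can be
dropped from the decomposition of the SAGE cone. For fixed $n$, the best bound
that we can extract from the literature is therefore $O(m^{n+2}\log H)$, or
$O(m^{n+1}\log H)$ if $\cB=\emptyset$.

In this paper, the circuits share their auxiliary variables. For fixed
$n\ge2$, we obtain the following results for the $\Sc$-cone and for its dual.
\begin{enumerate}
\item In the rational case, $O(m^n\log H)$ matrices of size $2\times2$ suffice.
For arbitrary real exponents, $O(m^n)$ three-dimensional power cones suffice
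(Theorem~\ref{th:upper}).
\item For every $\varepsilon>0$, there are rational supports with
$\log H\le m^\varepsilon$ on which every semidefinite representation has
$\Omega(m^n)$ off-diagonal entries, and every representation by semialgebraic
cones of bounded dimension has $\Omega(m^n)$ cones (Theorem~\ref{th:lower}).
\item Second-order representability holds exactly when all reduced circuits
have rational barycentric coordinates (Theorem~\ref{th:irr}).
\end{enumerate}
The first two results determine the exponent of $m$ in every dimension. For
rational power cones they give the exact worst-case order $\Theta(m^n)$, while
for second-order cones a factor $\log H$ remains between the bounds. The third
result is elementary.

Encoding certificates by auxiliary exponents is the idea behind mediated sets
\cite{reznick,mw,wang}. Our addition is a reduction of all circuits with a
common inner exponent to one planar problem of linear cost. The lower bound
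starts from the factorization theorem of Gouveia, Parrilo and Thomas
\cite{gpt}, combined with semialgebraic selection as in Scheiderer's work
\cite{scheiderer}. The supports lie on a rational nodal curve, whose classical
group law produces many coplanar tuples; see Lin and Swanepoel \cite{ls}. A
theorem of Evertse, Schlickewei and Schmidt \cite{ess} then limits the sharing
that is possible among the circuits.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $\R_+=[0,\infty)$ and $\one=(1,\dots,1)$, and we
set $0^0=1$. Functions \eqref{eq:f} are identified with their coefficient
vectors.

\subsection{The \texorpdfstring{$\Sc$}{S}-cone and its circuits}
The cone $\CS(\cA,\cB)$ is closed \cite[Proposition~2.10]{knt}. The special
case $\CS(\cA):=\CS(\cA,\emptyset)$ is the SAGE cone, and for
$\cA\subseteq(2\N)^n$ one obtains the SONC cone. For $\gamma\in\R^n$, let
\[
 \Lambda(\gamma)=\Big\{\lambda\in\R_+^{\cA}\,:\,
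 \sum\nolimits_\alpha\lambda_\alpha=1,\ \sum\nolimits_\alpha\lambda_\alpha\alpha=\gamma\Big\}.
\]
A \emph{circuit} is a pair $(A,\beta)$ such that $A\subseteq\cA$ is affinely
independent and $\beta\in(\cA\cup\cB)\setminus A$ lies in the relative interior
of $\conv A$. Its \emph{barycentric coordinates} form the unique
$\lambda\in\Lambda(\beta)$ with support $A$. The circuit is \emph{reduced} if
$\cA\cap\conv A\subseteq A\cup\{\beta\}$.

\subsection{Duality theory}
We use the standard pairing on $\R^{\cA\cup\cB}$ and abbreviate
$v^\lambda=\prod_{\alpha\in\cA}v_\alpha^{\lambda_\alpha}$.

\begin{prop}[{\cite[Theorem~3.5]{knt}}]\label{pr:dual}
A vector $v$ belongs to $\CS(\cA,\cB)^*$ if and only if $v_{|\cA}\ge0$ and
$|v_\beta|\le v^\lambda$ for all $\beta\in\cA\cup\cB$ and
$\lambda\in\Lambda(\beta)$. It is enough to impose these inequalities for the
barycentric coordinates of the circuits, or of the reduced circuits.
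\end{prop}

\subsection{Conic formulations}
Let $K_j\subseteq\R^{k_j}$, $j\in[J]$, be closed convex cones. A
\emph{representation} of a closed convex cone $C$ over these cones is an
identity
\begin{equation}\label{eq:rep}
 C=\{\pi(y)\,:\,y\in Y,\ M_j(y)\in K_j\text{ for all }j\in[J]\}
\end{equation}
with a finite-dimensional real vector space $Y$ and linear maps $\pi,M_j$.
Affine maps give nothing more, since they can be homogenized at the price of
one linear inequality. We may and do assume that the feasible points $y$ span
$Y$.

The representation is \emph{semidefinite} if each $K_j$ is a cone $S_+^{r_j}$
of positive semidefinite $r_j\times r_j$ matrices, and \emph{second-order} if
moreover all $r_j\le2$. This covers Lorentz cones of any dimension $d$, as they
are representable with at most $d$ such blocks \cite{bn}. For $0<\theta<1$, the
\emph{power cone}
\[
 \cP_\theta=\{(a,b,d)\in\R^3\,:\,a,d\ge0,\ |b|\le a^{1-\theta}d^{\theta}\}
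\]
has the dual cone $\{((1-\theta)a,b,\theta d):(a,b,d)\in\cP_\theta\}$. It is
semialgebraic for rational $\theta$, and $\cP_{1/2}$ is $S_+^2$.

The next lemma is standard, compare \cite{gpt}.

\begin{lemma}\label{le:fact}
Given \eqref{eq:rep}, let $K_j'=(K_j\cap M_j(Y))^*$. Then $v\in C^*$ if and
only if there are $\ell_j\in K_j'$ with
\[
 \langle v,\pi(y)\rangle=\sum\nolimits_j\langle\ell_j,M_j(y)\rangle
 \quad\text{for all }y\in Y .
\]
For a semidefinite representation, the same holds with $K_j'=S_+^{r_j}$. In
particular, $C^*$ has a representation over the cones $K_j'$, and these are
semialgebraic if the $K_j$ are.
\end{lemma}

\begin{proof}
The feasible cone has an interior point $y^\circ$ in $Y$. Hence its dual is the
sum of the duals of the cones $M_j^{-1}(K_j)$ \cite[Corollary~16.4.2]{rock}. A
functional that is non-negative on $M_j^{-1}(K_j)$ vanishes on $\ker M_j$, so
it has the form $\langle\ell_j,M_j(\cdot)\rangle$ with $\ell_j\in K_j'$. In the
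semidefinite case, every $M_j(y)$ vanishes on the kernel of the matrix
$M_j(y^\circ)$, because $M_j(y^\circ\pm\varepsilon y)\succeq0$ for small
$\varepsilon$. After restriction to the complements of these kernels, the
system is strictly feasible and semidefinite duality applies.
\end{proof}

\section{A representation of the \texorpdfstring{$\Sc$}{S}-cone and its dual
with shared variables}\label{se:upper}

Let $n\ge2$, and let $N$ be the number of non-empty subsets of $\cA$ with at
most $n-1$ elements. Note that $N\le m^{n-1}$. This section is devoted to the
following theorem.

\begin{thm}\label{th:upper}
The cones $\CS(\cA,\cB)$ and $\CS(\cA,\cB)^*$ have explicit representations
\begin{enumerate}
\item with at most $(n+2)\,mN$ power cones $\cP_\theta$, where all parameters
$\theta$ are rational if $\cA\subseteq\Q^n$;
\item with at most $n^{O(1)}\,mN\log H$ cones $S_+^2$, if the $\Sc$-cone is
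rational of height $H$.
\end{enumerate}
In addition, these representations use at most $3m$ linear inequalities, plus
three for each cone.
\end{thm}

For $n=1$, each exponent is the inner point of at most one reduced circuit, so
the corresponding bounds $O(m)$ and $O(m\log H)$ are already known.

\begin{example}
Take $k$ rational points of a sphere close to each vertex of an inscribed
simplex that contains the center in its interior. After a translation and a
dilation, we can choose $k$ points of $\N^n\setminus(2\N)^n$ close to the
center. Let $\cA$ consist of the points on the sphere and $\cB$ of the others.
One point from each of the $n+2$ groups forms a reduced circuit. So there are
at least $(m/(n+2))^{n+2}$ reduced circuits. In the plane, this is $m^4/256$,
whereas Theorem~\ref{th:upper} uses at most $4m^2$ power cones.
\end{example}

Both representations will be read off from one combinatorial object.

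\begin{definition}
A \emph{triple} $(\gamma,\delta,\theta)$ consists of distinct points
$\gamma,\delta\in\R^n$ and a number $0<\theta<1$. Its \emph{inner point} is
$\iota=(1-\theta)\gamma+\theta\delta$. For a finite set $T$ of triples, a
function $u:\R^n\to\R$ is \emph{$T$-convex} if
\[
 u(\iota)\le(1-\theta)u(\gamma)+\theta u(\delta)
 \quad\text{for all }(\gamma,\delta,\theta)\in T.
\]
We call $T$ \emph{complete} if all its points lie in $\conv\cA$ and every
$T$-convex function satisfies $u(\beta)\le\sum_\alpha\lambda_\alpha u(\alpha)$
for all $\beta\in\cA\cup\cB$ and $\lambda\in\Lambda(\beta)$.
\end{definition}

\begin{prop}\label{pr:triples}
Let $T$ be complete, and let $\cM$ be the union of $\cA\cup\cB$ with all points
$\gamma,\iota,\delta$ of the triples in $T$.
\begin{enumerate}
\item $v\in\CS(\cA,\cB)^*$ if and only if there is $y\in\R_+^{\cM}$ with
\[
 y_{|\cA}=v_{|\cA},\qquad y_\beta\ge|v_\beta|\ \ (\beta\in\cB),\qquad
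 (y_\gamma,y_\iota,y_\delta)\in\cP_\theta\ \ ((\gamma,\delta,\theta)\in T).
\]
\item $c\in\CS(\cA,\cB)$ if and only if there are numbers $t_\beta\ge|c_\beta|$
for $\beta\in\cB$, a vector $g\in\R_+^{\cM}$ and points
$(a_\tau,b_\tau,d_\tau)\in\cP_\theta$ for $\tau=(\gamma,\delta,\theta)\in T$
such that, coefficient by coefficient,
\[
 \sum_{\alpha\in\cA}c_\alpha x^\alpha-\sum_{\beta\in\cB}t_\beta x^\beta
 =\sum_{\gamma\in\cM}g_\gamma x^\gamma
 +\sum_{\tau\in T}\big((1-\theta)a_\tau x^\gamma+b_\tau x^\iota
 +\theta d_\tau x^\delta\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $v$ lie in the dual cone. Put
$y_\gamma=\inf\{v^\lambda:\lambda\in\Lambda(\gamma)\}$ for
$\gamma\in\cM\cap\conv\cA$, and $y_\beta=|v_\beta|$ for the remaining points,
which all lie in $\cB$. Proposition~\ref{pr:dual} gives $y_{|\cA}=v_{|\cA}$ and
$y_\beta\ge|v_\beta|$. Since
$(1-\theta)\Lambda(\gamma)+\theta\Lambda(\delta)\subseteq\Lambda(\iota)$, we
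also have $y_\iota\le y_\gamma^{1-\theta}y_\delta^\theta$.

Conversely, let $(v,y)$ be feasible. If $y>0$, then $\log y$, extended
arbitrarily outside $\cM$, is $T$-convex. Completeness and
Proposition~\ref{pr:dual} show that $v$ lies in the dual cone. The point given
by $y^\circ_\gamma=\exp\|\gamma\|^2$ and $v^\circ_{|\cB}=0$ satisfies all
inequalities strictly. Adding small multiples of it, we see that the feasible
points with $y>0$ are dense. As the dual cone is closed, (1) follows.

(2) The $\Sc$-cone is closed. So it contains $c$ exactly when
$\sum_\alpha c_\alpha y_\alpha+\sum_\beta c_\beta v_\beta$ is non-negative on
the strictly feasible system in (1). By conic duality, this means that the
functional has the form
\[
 \sum_\gamma g_\gamma y_\gamma
 +\sum_\tau\big((1-\theta)a_\tau y_\gamma+b_\tau y_\iota+\theta d_\tau y_\delta\big)
 +\sum_\beta(t_\beta y_\beta+t'_\beta v_\beta)
\]
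with $g\ge0$, $(a_\tau,b_\tau,d_\tau)\in\cP_\theta$ and $|t_\beta'|\le t_\beta$.
Now compare coefficients.
\end{proof}

It remains to find a small complete set. In the plane, $N$ points can form
order $N^3$ triangles around a given point. The next lemma handles all of them
at linear cost.

\begin{lemma}\label{le:plane}
Let $\beta,\gamma_1,\dots,\gamma_N$ lie in an affine plane. There is a set $T$
of at most $4N$ triples in $\conv\{\beta,\gamma_1,\dots,\gamma_N\}$ such that
$u(\beta)\le\sum_i\eta_iu(\gamma_i)$ for every $T$-convex function $u$ and
every convex combination $\beta=\sum_i\eta_i\gamma_i$.
\end{lemma}

\begin{proof}
We may assume that the plane is $\R^2$, that $\beta=0$ and $u(0)=0$, and that
all $\gamma_i\neq0$. Choose $c\in\{0,\dots,N\}$ such that $\ell(x)=x_2+cx_1$
vanishes at no $\gamma_i$. This is possible because each point excludes at most
one value. Put
\[
 \varepsilon=\min_i|\ell(\gamma_i)|,\qquad
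 \sigma_i=\operatorname{sign}\ell(\gamma_i),\qquad
 p_i=\varepsilon\gamma_i/\ell(\gamma_i).
\]
All $p_i$ lie on the line $\ell=\varepsilon$. For $\sigma=\pm$, let $I_\sigma$
be the (possibly empty) segment $\conv\{p_i:\sigma_i=\sigma\}$. We take the
triples that express
\begin{enumerate}
\item[(i)] $\sigma_ip_i$ as a convex combination of $0$ and $\gamma_i$, unless
$\sigma_ip_i=\gamma_i$;
\item[(ii)] the middle one of any three consecutive points of
$\{\sigma p_i:i\in[N],\ p_i\in I_\sigma\}$ as a convex combination of the other
two, for $\sigma=\pm$;
\item[(iii)] $0$ as the midpoint of $p_i$ and $-p_i$, for $p_i\in I_+\cap I_-$.
\end{enumerate}
These are at most $N+2N+N$ triples, and they lie in the required convex hull.

Let $u$ be $T$-convex, and let $\varphi_\sigma:I_\sigma\to\R$ be the piecewise
linear function with the values $u(\sigma p_i)$ at the points
$p_i\in I_\sigma$. It is convex by (ii). By (iii), $\varphi_++\varphi_-\ge0$ on
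$I_+\cap I_-$, since all endpoints and breakpoints are among the $p_i$.

Now let $\sum_i\eta_i\gamma_i=0$ be a convex combination and set
$\nu_i=\eta_i|\ell(\gamma_i)|/\varepsilon$. Then $\sum_i\sigma_i\nu_ip_i=0$.
Applying $\ell$, we see that the $\nu_i$ with $\sigma_i=+$ and those with
$\sigma_i=-$ have the same sum $\nu>0$. Hence the two groups of weighted points
$p_i$ have the same barycenter $p\in I_+\cap I_-$. By (i) and Jensen's
inequality,
\[
 \sum_i\eta_iu(\gamma_i)\ge\sum_i\nu_iu(\sigma_ip_i)
 \ge\nu\big(\varphi_+(p)+\varphi_-(p)\big)\ge0.\qedhere
\]
\end{proof}

We reduce the general case to this one by slicing with a plane through $\beta$.

\begin{lemma}\label{le:slice}
There is a complete set of at most $(n+2)\,mN$ triples. In the rational case,
its parameters $\theta$ are rational with $n^{O(1)}\log H$ bits.
\end{lemma}

\begin{proof}
Fix $\beta\in(\cA\cup\cB)\cap\conv\cA$. Let $\Lambda'\supseteq\Lambda(\beta)$
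be the polytope of all $\mu\in\R_+^\cA$ such that $\sum_\alpha\mu_\alpha=1$ and
$\sum_\alpha\mu_\alpha\alpha$ agrees with $\beta$ in the last $n-2$
coordinates. It is cut out of the orthant by $n-1$ equations. Thus each vertex
$\mu^{(i)}$ is determined by its support, and this support is affinely
independent with at most $n-1$ elements. In particular, there are at most $N$
vertices. The points $\gamma_i=\sum_\alpha\mu^{(i)}_\alpha\alpha$ lie in the
plane $\beta+(\R^2\times\{0\})$.

Form each $\gamma_i$ by successive averaging, adding one point of the support
at a time. This gives at most $n-2$ triples, which force
$u(\gamma_i)\le\sum_\alpha\mu^{(i)}_\alpha u(\alpha)$. Add the triples of
Lemma~\ref{le:plane} for $\beta$ and the $\gamma_i$. We now have at most
$(n+2)N$ triples, all in $\conv\cA$. Every $\lambda\in\Lambda(\beta)$ is a
convex combination $\sum_i\eta_i\mu^{(i)}$. Then $\beta=\sum_i\eta_i\gamma_i$,
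and therefore
\[
 u(\beta)\le\sum\nolimits_i\eta_iu(\gamma_i)
 \le\sum\nolimits_\alpha\lambda_\alpha u(\alpha).
\]
The union of these sets over all $\beta$ is complete.

In the rational case, Cramer's rule shows that $\mu^{(i)}$ and $\gamma_i$ have
$n^{O(1)}\log H$ bits. So does the integer $c\le N$ in Lemma~\ref{le:plane},
because $m\le(2H+1)^{2n}$. Each parameter $\theta$ is either a quotient of
partial sums of some $\mu^{(i)}$, or it arises from $c$, $\beta$ and a bounded
number of the $\gamma_i$ by a bounded number of arithmetic operations.
\end{proof}

The passage to midpoints is well known; the optimal count is in
\cite[Corollary~21]{wang}. We include a short argument.

\begin{lemma}\label{le:mid}
Let $\theta=p'/p$ with integers $0<p'<p$. The inequality of a triple
$(\gamma,\delta,\theta)$ follows from those of at most
$3\lceil\log_2p\rceil$ triples with parameter $1/2$ on the segment
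$[\gamma,\delta]$.
\end{lemma}

\begin{proof}
Let $l=\lceil\log_2p\rceil$, and give $\gamma,\delta,\iota$ the weights
$p-p'$, $p'$, $2^l-p$. Splitting these into binary digits yields a list of at
most $3l$ points whose weights are powers of two. The total weight is $2^l$ and
the barycenter is $\iota$. As long as the list has more than one entry, its
smallest weight occurs at least twice. Replace two such entries by their
midpoint with the doubled weight, and record the triple if the two points
differ. This keeps the barycenter and does not increase the weighted sum of the
values of $u$. In the end we obtain
$2^lu(\iota)\le(p-p')u(\gamma)+p'u(\delta)+(2^l-p)u(\iota)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For (1), apply Proposition~\ref{pr:triples} to the set from
Lemma~\ref{le:slice}. For (2), first replace each triple according to
Lemma~\ref{le:mid}, which preserves completeness. In both cases there are
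$|\cM|+2|\cB|\le3|T|+3m$ linear inequalities.
\end{proof}

\section{A lower bound for the \texorpdfstring{$\Sc$}{S}-cone and its dual}
\label{se:lower}

We now show that the exponent $n$ cannot be lowered, whatever the form of the
representation.

\begin{thm}\label{th:lower}
Let $n\ge2$, $k\ge3$ and $\varepsilon>0$. There is $c>0$ such that, for all
large $m$, some $\cA\subseteq\Q^n$ with $|\cA|\le m$ and
$\log H\le m^\varepsilon$ has the following properties.
\begin{enumerate}
\item Every representation of $\CS(\cA)$ or $\CS(\cA)^*$ over closed convex
semialgebraic cones in $\R^k$ uses at least $cm^n$ cones.
\item Every semidefinite representation of $\CS(\cA)$ or $\CS(\cA)^*$, with
blocks of any sizes $r_j$, satisfies $\sum_j\binom{r_j}{2}\ge cm^n$.
\end{enumerate}
\end{thm}

Together with Theorem~\ref{th:upper}, this gives the following statement.

\begin{cor}\label{co:sharp}
Fix $n\ge2$ and $k\ge3$. Among rational $\Sc$-cones with at most $m$ terms, the
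worst-case number of semialgebraic cones in $\R^k$ needed for a representation
is $\Theta(m^n)$. Moreover, there are no constants $\delta>0$ and $D$ such that
$O(m^{n-\delta}(\log H)^D)$ cones $S_+^2$ always suffice.
\end{cor}

\begin{rem}
A translation and a dilation move any rational $\cA$ into $(2\N)^n$ without
changing the cone of coefficient vectors. So the order $\Theta(m^n)$ is
attained by SONC cones. For $n\ge3$, semialgebraicity cannot be dropped in
Theorem~\ref{th:lower}(1), since the relative entropy description of the SAGE
cone \cite{cs} uses $O(m^2)$ exponential cones.
\end{rem}

The proof has three steps. We replace an arbitrary representation by a family
of small sets of exponents, we construct a support with order $m^n$ degenerate
circuits, and we show that a small set is essential for only boundedly many of
them.

\subsection{From representations to sets of exponents}
A \emph{signomial} is a finite sum $h=\sum_\gamma h_\gamma x^\gamma$, viewed as
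a function on $\R^n_{>0}$. We call it an \emph{affine dependency} if
$\sum_\gamma h_\gamma=0$ and $\sum_\gamma h_\gamma\gamma=0$, that is, if $h$
and its gradient vanish at $\one$.

Fix $\omega\in\R^n$ with $\Q$-linearly independent entries, and write
$t^\omega x=(t^{\omega_1}x_1,\dots,t^{\omega_n}x_n)$ for $t>0$. The following
lemma is a form of the Newton--Puiseux theorem. For the basic facts on
semialgebraic maps that we use, see \cite{bcr,vdd}.

\begin{lemma}\label{le:asym}
Let $g:\R^n_{>0}\to\R^d$ be semialgebraic. Either, for each $x$, we have
$g(t^\omega x)=0$ for all large $t$, or there are $\gamma\in\Q^n$ and
$a\in\R^d\setminus\{0\}$ with
\[
 \lim_{t\to\infty}t^{-\langle\omega,\gamma\rangle}g(t^\omega x)=a\,x^\gamma
 \quad\text{for all }x\in\R^n_{>0}.
\]
\end{lemma}

\begin{proof}
Since $\langle\omega,\gamma\rangle$ determines $\gamma\in\Q^n$, it suffices to
treat $d=1$. It also suffices to consider $x$ in a compact box
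$X\subseteq\R^n_{>0}$ containing $\one$, because the alternative, $\gamma$ and
$a$ are determined by the behavior at $\one$.

Outside the zero set of some non-zero polynomial, $g$ is continuous and has
locally constant sign. At the points $t^\omega x$ with $x\in X$ and $t$ large,
one monomial dominates this polynomial. So $g(t^\omega x)$ is continuous and of
constant sign on the connected set $[t_0,\infty)\times X$, for large $t_0$.
Assume that this sign is not zero.

There is a non-trivial polynomial relation
$\sum_{\delta,j}c_{\delta j}x^\delta g(x)^j=0$. At $t^\omega x$, its two terms
of largest absolute value differ by a bounded factor. For large $t$, they must
therefore have different indices $j\neq j'$. Hence
$\log|g(t^\omega x)|=\langle\omega,\gamma\rangle\log t+O(1)$, where $\gamma$ is
one of the finitely many vectors $(\delta'-\delta)/(j-j')$. By connectedness,
$\gamma$ is the same for all $x\in X$ and all large $t$.

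Thus $h=g(t^\omega x)/(t^\omega x)^\gamma$ is bounded and bounded away from
zero. Grouping the terms by $\eta=\delta+j\gamma$ turns the relation into
$\sum_\eta(t^\omega x)^\eta P_\eta(h)=0$ with non-zero univariate polynomials
$P_\eta$. For the $\eta$ that maximizes $\langle\omega,\eta\rangle$, we get
$P_\eta(h)\to0$ uniformly on $X$. By connectedness again, $h$ tends to a single
root $a\ne0$ of $P_\eta$.
\end{proof}

\begin{lemma}\label{le:limit}
Let $V$ be a finite-dimensional space of semialgebraic maps
$\R^n_{>0}\to\R^d$. There is $E\subseteq\Q^n$ with $|E|\le\dim V$ and the
following property. If $t_i\to\infty$ and $g_i\in V$ are such that
$g_i(t_i^\omega x)$ is bounded for each $x$, then a subsequence of the maps
$x\mapsto g_i(t_i^\omega x)$ converges pointwise, and the coordinates of the
limit are signomials supported in $E$.
\end{lemma}

\begin{proof}
Let $V_0$ be the subspace of maps satisfying the first alternative of
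Lemma~\ref{le:asym}. For fixed $x$ and large $t$, all of $V_0$ vanishes at
$t^\omega x$. Every other map in $V$ has an exponent $\gamma$. Maps with
distinct exponents are independent modulo $V_0$, so only finitely many
exponents occur. Choose a basis $g^{(1)},\dots,g^{(p)}$ of $V$ modulo $V_0$,
with limits $a_lx^{\gamma_l}$, for which
$\sum_l\langle\omega,\gamma_l\rangle$ is minimal. These limits are linearly
independent. Otherwise, some of them with a common exponent would be dependent,
and the corresponding combination of the $g^{(l)}$ could be exchanged into the
basis to lower the sum.

Put $E=\{\gamma_1,\dots,\gamma_p\}$ and write
$g_i\equiv\sum_lz_{il}\,t_i^{-\langle\omega,\gamma_l\rangle}g^{(l)}$ modulo
$V_0$. If the vectors $z_i$ were unbounded, division by $\|z_i\|$ would give a
dependency among the limits. So a subsequence of the $z_i$ converges to some
$z$, and the limit map is $\sum_lz_la_lx^{\gamma_l}$.
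\end{proof}

\begin{prop}\label{pr:degen}
Let $\cA\subseteq\Q^n$, and suppose that $\CS(\cA)$ or its dual has a
representation
\begin{enumerate}
\item over $J$ closed convex semialgebraic cones in $\R^k$, where $k\ge3$, or
\item over semidefinite cones with $\sum_j\binom{r_j}2=J$.
\end{enumerate}
Then there is a family $\cE$ of at most $J$ subsets of $\Q^n$, each with at
most $k$ elements in case (1) and at most three in case (2), with the following
property. Every $f\in\CS(\cA)$ with $f(\one)=0$ is a sum of affine
dependencies, each supported in $E\cap\conv(\supp f)$ for some $E\in\cE$.
\end{prop}

\begin{proof}
By Lemma~\ref{le:fact}, we may assume that \eqref{eq:rep} represents
$\CS(\cA)^*$. The map $x\mapsto(x^\alpha)_{\alpha\in\cA}$ is semialgebraic and
takes values in this cone. By semialgebraic choice, it equals $\pi(y(x))$ for a
semialgebraic map $y$ with feasible values. Put $F_j(x)=M_j(y(x))$.

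For $f\in\CS(\cA)$ and $t>0$, the function $x\mapsto f(t^{-\omega}x)$ lies in
$\CS(\cA)$ too. Apply Lemma~\ref{le:fact} to it and evaluate at $y(t^\omega x)$.
This gives
\begin{equation}\label{eq:factor}
 f(x)=\sum\nolimits_j\langle\ell_j(t),F_j(t^\omega x)\rangle
\end{equation}
with $\ell_j(t)\in K_j'$. All summands are non-negative, and hence bounded by
$f(x)$.

In case (1), apply Lemma~\ref{le:limit} to the span of the coordinates of
$F_j$. We obtain sets $E_j$ with $|E_j|\le k$, independent of $f$, and a
decomposition $f=\sum_jh_j$ into non-negative signomials supported in $E_j$.
If $f(\one)=0$, then $h_j$ attains its minimum $0$ at $\one$ and so is an
affine dependency. Moreover, $0\le h_j\le f$ implies
$\supp h_j\subseteq\conv(\supp f)$, as one sees by comparing the growth along a
generic separating direction in logarithmic coordinates.

In case (2), the $j$-th summand of \eqref{eq:factor} is
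$\sum_z\|F_j(t^\omega x)^{1/2}z\|^2$, where $z$ runs through the $r_j$ columns
of $\ell_j(t)^{1/2}$. Apply Lemma~\ref{le:limit} to the spaces
$\{F_j^{1/2}z:z\in\R^{r_j}\}$. We obtain sets $E_j$ with $|E_j|\le r_j$,
independent of $f$, such that $f$ is a sum of squares $g^2$ of signomials, each
supported in some $E_j$. As before, $2\supp g\subseteq\conv(\supp f)$. If
$f(\one)=0$, then $\sum_\gamma g_\gamma=0$, and thus
\[
 g^2=-\sum_{\{\gamma,\delta\}\subseteq\supp g}
 g_\gamma g_\delta\,(x^\gamma-x^\delta)^2 .
\]
Each summand is an affine dependency. So we can take for $\cE$ the sets
$\{2\gamma,\gamma+\delta,2\delta\}$, where $\{\gamma,\delta\}$ runs through the
two-element subsets of the sets $E_j$.
\end{proof}

\subsection{A support on a nodal curve}
Consider
\[
 \nu(z)=\big(z,z^2,\dots,z^n,\ z^{n+1}+(-1)^{n+1}\big),\qquad
 \mathbb T=\{(s_0,\dots,s_n)\in\R_{>0}^{n+1}:s_0\cdots s_n=1\}.
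\]
For $s\in\mathbb T$, write $P_s(z)=\prod_i(z-s_i)=\sum_jb_j(s)z^j$ and define
the hyperplane
\[
 L_s=\Big\{\xi\in\R^{n+1}:\sum\nolimits_{j=1}^{n+1}b_j(s)\,\xi_j=0\Big\}.
\]
Since $b_0(s)=(-1)^{n+1}$ and $b_{n+1}(s)=1$, the defining functional takes the
value $P_s(z)$ at $\nu(z)$. Hence $\nu(s_0),\dots,\nu(s_n)\in L_s$. If the
$s_i$ are distinct, any $n$ of these vectors form a basis of $L_s$, by the
Vandermonde determinant. Their linear dependency is
\begin{equation}\label{eq:dep}
 \sum_{i=0}^n\frac{\nu(s_i)}{s_iP_s'(s_i)}=0 .
\end{equation}
Indeed, by Lagrange interpolation, $\sum_is_i^j/P_s'(s_i)$ equals $0$ for
$0\le j<n$, equals $1$ for $j=n$, and equals $-1/P_s(0)$ for $j=-1$.

Let $p_1,\dots,p_r$ be the first $r$ primes and let $Q\ge1$ be an integer. Put
\begin{gather*}
 G=\{p_1^{e_1}\cdots p_r^{e_r}:e_1,\dots,e_r\in\{0,\dots,Q-1\}\},\qquad
 R=(p_1\cdots p_r)^Q,\\
 S=\{s\in\mathbb T:s_i\in R^iG\text{ for all }i\in[n]\}.
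\end{gather*}
Then $|S|=Q^{rn}$, and every $s\in S$ satisfies
\begin{equation}\label{eq:order}
 s_0<s_1<R^2-1<s_2<\dots<R^n-1<s_n .
\end{equation}
We rescale the curve to get the sign pattern of a circuit. Let
\[
 q(z)=\prod_{i=2}^n(z-R^i+1)=\sum_{j=0}^{n-1}q_jz^j,\qquad
 a(z)=\frac{\nu(z)}{z\,q(z)} .
\]
The points $a(z)$ lie in the affine hyperplane
$\{\xi:\sum_{j=1}^nq_{j-1}\xi_j=1\}$. We identify this hyperplane with $\R^n$
by omitting the coordinate $\xi_n$. Under this identification, affine
dependencies in $\R^n$ are linear dependencies in $\R^{n+1}$. Our support is
\[
 \cA=\{a(s_i):s\in S,\ 0\le i\le n\}\subseteq\Q^n .
\]
As $s_0$ takes at most $(nQ)^r$ values, we have
\begin{equation}\label{eq:size}
 |\cA|\le(n+n^r)Q^r,\qquad\log H=O_{n,r}(Q).
\end{equation}

For $s\in S$, put $w_i=q(s_i)/P_s'(s_i)$. Then $\sum_iw_ia(s_i)=0$ by
\eqref{eq:dep}. By \eqref{eq:order}, the sign of $P_s'(s_i)$ is $(-1)^{n-i}$.
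The sign of $q(s_i)$ is $(-1)^{n-i}$ for $i\ge1$ and $(-1)^{n-1}$ for $i=0$. So
$w_0<0<w_1,\dots,w_n$, and the arithmetic-geometric inequality shows that
\begin{equation}\label{eq:fs}
 f_s=\sum_{i=0}^nw_ix^{a(s_i)}\in\CS(\cA),\qquad f_s(\one)=0,\qquad
 \supp f_s\subseteq L_s .
\end{equation}

\subsection{The hyperplanes through a given point}
An auxiliary exponent can help to represent $f_s$ only if it lies in $L_s$. We
control such incidences with the following theorem.

\begin{thm}[{\cite[Theorem~1.1]{ess}}]\label{th:ess}
Let $\Gamma$ be a subgroup of $(\mathbb C^*)^d$ of finite rank $\varrho$, and
let $c_1,\dots,c_d\in\mathbb C^*$. The equation $c_1x_1+\dots+c_dx_d=1$ has at
most $\exp((6d)^{3d}(\varrho+1))$ solutions $x\in\Gamma$ for which no non-empty
subsum of the left-hand side vanishes.
\end{thm}

Let $W_0=\{\kappa\in\R^{n+1}:\sum_i\kappa_i=0\}$. It acts on $\mathbb T$ by
$se^\kappa=(s_ie^{\kappa_i})_i$. For $I\subseteq\{0,\dots,n\}$, write
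$s^I=\prod_{i\in I}s_i$ and $\kappa(I)=\sum_{i\in I}\kappa_i$. Let $\cW$ be the
finite set of all subspaces of $W_0$ that are defined by equations of the form
$\kappa(I)=\kappa(I')$. The next lemma is the usual way of covering the points
of a hypersurface by torus cosets, compare \cite{evertse}.

\begin{lemma}\label{le:classes}
There is $B=B(n,r)$ such that, for every $\xi\in\R^{n+1}\setminus\{0\}$, the
set $\{s\in S:\xi\in L_s\}$ splits into at most $B$ classes, and each class has
a subspace $W\in\cW$ with the following properties.
\begin{enumerate}
\item $\xi\in L_{se^\kappa}$ for all $s$ in the class and all $\kappa\in W$.
\item $\log s'-\log s\in W$ for all $s,s'$ in the class.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition $\xi\in L_s$ reads
$\sum_{|I|\le n}(-1)^{|I|}\xi_{n+1-|I|}\,s^I=0$. For each solution $s$, fix a
partition of the non-zero terms into minimal vanishing subsums. Two solutions
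are put into the same class if they have the same partition and the same ratios
$s^I/s^{I'}$ within each part. These ratios lie in the group generated by
$p_1,\dots,p_r$. Divide each subsum by the negative of one of its terms. Then
Theorem~\ref{th:ess} bounds the number of classes in terms of $n$ and $r$.
Define $W$ by the equations $\kappa(I)=\kappa(I')$ for $I,I'$ in a common part.
Passing from $s$ to $se^\kappa$ multiplies each subsum by a scalar, which gives
(1). Property (2) holds by the definition of the classes.
\end{proof}

We fix these classes and write $W(\xi,s)$ for the subspace of the class of $s$.
For a subspace $W$, let $\supp W$ be the set of indices $i$ such that
$\kappa_i\ne0$ for some $\kappa\in W$. When $s$ moves along $W$, the hyperplane
$L_s$ keeps the points $\nu(s_i)$ with $i\notin\supp W$. We show that for
$\dim W\ge2$ and generic $s$, it keeps nothing beyond their span.

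\begin{lemma}\label{le:indep}
Let $\chi_1,\dots,\chi_d\in\Z^2\setminus\{0\}$ span $\R^2$ and sum to zero, and
write $\chi(I)=\sum_{i\in I}\chi_i$. The Laurent polynomials
\[
 e_j(\tau)=\sum_{I\subseteq[d],\ |I|=j}s^I\tau^{\chi(I)},\qquad 0\le j\le d-1,
\]
in $\tau=(\tau_1,\tau_2)$ are linearly independent over $\R(s_1,\dots,s_d)$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{j\in\mathcal J}c_je_j=0$ with $\mathcal J\neq\emptyset$ and
all $c_j\ne0$. Clearly $\mathcal J\ne\{0\}$. The support of $e_j$ is exactly
$\{\chi(I):|I|=j\}$. Let $\Pi$ be the convex hull of the supports of the $e_j$,
$j\in\mathcal J$. For $1\le j\le d-1$, every $\chi_i-\chi_{i'}$ is a difference
of two support points of $e_j$. These differences span $\R^2$, because the
$\chi_i$ span and sum to zero. So $\Pi$ is a two-dimensional polygon.

Let $v$ be a vertex of $\Pi$. The terms with exponent $v$ cancel, so $v$ lies
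in the supports of $e_j$ and $e_l$ for some $j<l$ in $\mathcal J$. Take a
linear functional whose only maximizer on $\Pi$ is $v$, and order the $\chi_i$
by decreasing value. The initial segments $I\subset I'$ of lengths $j$ and $l$
then satisfy $\chi(I)=\chi(I')=v$. Thus the non-zero vectors $\chi_i$,
$i\in I'\setminus I$, sum to zero.

The outer normals of the two edges at $v$ are linearly independent. So one of
them, say $\psi$, does not vanish on all these vectors, and hence takes both
signs on them. The sets $I$ and $I'$ maximize $\psi(\chi(\cdot))$ among the
sets of their respective sizes. Exchanging elements, we conclude that
\begin{equation}\label{eq:signs}
 \psi(\chi_i)>0\ \text{ for }i\in I,\qquad
 \psi(\chi_i)<0\ \text{ for }i\notin I' .
\end{equation}
Let $\Phi(h)$ be the sum of the $h$ largest numbers $\psi(\chi_i)$, which is the
maximum of $\psi$ on the support of $e_h$. The function $\Phi$ is concave, and
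$\Phi(j+1)>\Phi(j)=\Phi(l)=\psi(v)$. So $\Phi(h)=\psi(v)$ only for
$h\in\{j,l\}$. Consequently, among the $e_h$ with $h\in\mathcal J$, only $e_j$
and $e_l$ have support points on the edge with normal $\psi$.

The other endpoint $v'$ of this edge lies in the support of one of them, and by
cancellation in both. Let $A,A'$ be the coefficients of $\tau^v,\tau^{v'}$ in
$e_j$, and $D,D'$ those in $e_l$. From $c_jA+c_lD=0=c_jA'+c_lD'$ we get
$A/A'=D/D'$. Call $i$ \emph{positive} if $\psi(\chi_i)>0$. By \eqref{eq:signs},
the number of positive indices lies between $j$ and $l$. Hence every
$\psi$-maximal set of size $j$ consists of positive indices, and every
$\psi$-maximal set of size $l$ contains all of them. So $A/A'$ involves only
the variables $s_i$ with positive index, and these variables cancel from
$D/D'$. It follows that $A/A'$ is a real constant. This is impossible, since
$A$ and $A'$ are non-empty sums of monomials with no monomial in common.
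\end{proof}

\begin{lemma}\label{le:rigid}
All but $O_n(Q^{r(n-1)})$ elements $s\in S$ satisfy
\begin{equation}\label{eq:rigid}
 \bigcap_{\kappa\in W}L_{se^\kappa}=\spn\{\nu(s_i):i\notin\supp W\}
 \quad\text{for all }W\in\cW\text{ with }\dim W\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $W$ and let $d=|\supp W|$. Choose two independent integer vectors in $W$,
one of them with support $\supp W$. Their coordinates give vectors
$\chi_i\in\Z^2$, $i\in\supp W$, as in Lemma~\ref{le:indep}. By that lemma, the
coefficient matrix of $e_0,\dots,e_{d-1}$ has a non-zero $d\times d$ minor
$\Delta_W(s)$. This minor is a homogeneous polynomial.

Let $s\in S$ with $\Delta_W(s)\ne0$. As $\kappa$ runs through the span of the
two chosen vectors, $P_{se^\kappa}$ runs through the polynomials
\[
 \prod_{i\notin\supp W}(z-s_i)\cdot\sum_{j=0}^d(-1)^je_j(\tau)z^{d-j},
 \qquad\tau\in\R^2_{>0}.
\]
They span a space of dimension at least $d$. Since $b_0=(-1)^{n+1}b_{n+1}$, so
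do the normals of the hyperplanes $L_{se^\kappa}$. Hence the left-hand side of
\eqref{eq:rigid} has dimension at most $n+1-d$. It contains the right-hand
side, which has dimension $n+1-d$, so the two agree.

The product of the $\Delta_W$ is homogeneous and non-zero, so it does not
vanish identically on $\mathbb T$. Substituting $s_0=1/(s_1\cdots s_n)$ and
clearing denominators gives a non-zero polynomial in $s_1,\dots,s_n$ that
depends only on $n$. By the Schwartz--Zippel lemma, it has $O_n(|G|^{n-1})$
zeros on $RG\times\dots\times R^nG$.
\end{proof}

We call $s\in S$ \emph{regular} if it satisfies \eqref{eq:rigid}. A point of
$L_s$ has a line of coordinate vectors with respect to $a(s_0),\dots,a(s_n)$.
For regular $s$, we can select one that is compatible with all motions
preserving the point. For $\kappa\ne0$, let $i(\kappa)$ be the least index with
$\kappa_i\neq0$.

\begin{lemma}\label{le:rho}
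Let $s$ be regular. There is a map $\rho:L_s\setminus\{0\}\to\R^{n+1}$ such
that
\begin{enumerate}
\item $\xi=\sum_i\rho_i(\xi)\,a(s_i)$ for all $\xi$;
\item $\rho(a(s_i))$ is the $i$-th unit vector;
\item $\rho_{i(\kappa)}(\xi)=0$ for all $\xi$ and all non-zero
$\kappa\in W(\xi,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi=a(s_i)$, define $\rho$ by (2). If $\kappa\in W(\xi,s)$, then $s_i$ is
a root of $P_{se^{t\kappa}}$ for all $t$, by Lemma~\ref{le:classes}(1). As the
entries of $s$ are distinct, small values of $t$ show that $\kappa_i=0$. This
gives (3).

For any other $\xi$, let $W=W(\xi,s)$. If $W=0$, choose any solution of (1). If
$W$ is a line, then $i(\kappa)$ does not depend on $\kappa$. We express $\xi$
in the basis of $L_s$ formed by the $a(s_i)$ with $i\ne i(\kappa)$. If
$\dim W\ge2$, then Lemma~\ref{le:classes}(1) and \eqref{eq:rigid} provide a
solution of (1) that vanishes on all of $\supp W$.
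\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix an integer $r>1/\varepsilon$, and let $Q$ be maximal with
$(n+n^r)Q^r\le m$. For large $m$, \eqref{eq:size} gives $|\cA|\le m$ and
$\log H\le m^\varepsilon$. By Lemma~\ref{le:rigid}, there are at least
$Q^{rn}/2=\Omega(m^n)$ regular tuples. Given a representation, let $\cE$ be the
family from Proposition~\ref{pr:degen}. It suffices to prove
$|\cE|=\Omega(m^n)$.

Say that $E\in\cE$ \emph{pins} $s\in S$ if
\[
 W_0\cap\bigcap_{\xi\in E\cap L_s}W(\xi,s)=0 .
\]
Each $E$ pins at most $(B+1)^k$ tuples. To see this, record for each
$\xi\in E$ either the class of $s$ or the fact that $\xi\notin L_s$. If two
pinned tuples $s,s'$ have the same record, then $\log s'-\log s$ lies in the
intersection above by Lemma~\ref{le:classes}(2), and so $s=s'$.

We claim that every regular $s$ is pinned by some $E\in\cE$. Suppose not. By
\eqref{eq:fs} and Proposition~\ref{pr:degen}, $f_s$ is a sum of affine
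dependencies $h$, each supported in $E\cap L_s$ for some $E\in\cE$. Extend
$x^\xi\mapsto\rho(\xi)$ to a linear map $\bar\rho$ on the signomials supported
in $L_s$, and consider one summand $h$. Since $\sum_\xi h_\xi\xi=0$ in
$\R^{n+1}$, Lemma~\ref{le:rho}(1) shows that $\bar\rho(h)$ is a linear
dependency of the $a(s_i)$. Hence it is a multiple of $w=(w_0,\dots,w_n)$.

As $E$ does not pin $s$, some $\kappa\ne0$ lies in $W(\xi,s)$ for all
$\xi\in\supp h$. By Lemma~\ref{le:rho}(3), the coordinate $i(\kappa)$ of
$\bar\rho(h)$ vanishes. All entries of $w$ are non-zero, so $\bar\rho(h)=0$.
Summing over $h$ yields $\bar\rho(f_s)=0$. But $\bar\rho(f_s)=w$ by
Lemma~\ref{le:rho}(2). This contradiction proves the claim, and we conclude
that
\[
 |\cE|\ \ge\ \frac{Q^{rn}}{2(B+1)^k}\ =\ \Omega(m^n).\qedhere
\]
\end{proof}

\section{Second-order representability of non-rational
\texorpdfstring{$\Sc$}{S}-cones}

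It is noted in \cite{nt} that rationality of the relevant barycentric
coordinates is sufficient for second-order representability. It is also
necessary. The first half of the proof below is the irredundancy of reduced
circuits, which is known in other forms \cite{knt,mnt}.

\begin{thm}\label{th:irr}
For arbitrary real exponents $\cA$, the following are equivalent.
\begin{enumerate}
\item $\CS(\cA,\cB)$, or equivalently its dual, is second-order representable.
\item $\CS(\cA,\cB)$, or equivalently its dual, is semialgebraic.
\item All reduced circuits have rational barycentric coordinates.
\end{enumerate}
\end{thm}

\begin{example}
For $\cA=\{0,1,\sqrt2\}$, the only circuit has the barycentric coordinates
$(1-1/\sqrt2,\,1/\sqrt2)$. So $\CS(\cA)$ has no second-order representation,
and not even a semidefinite one.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:irr}]
Properties (1) and (2) are invariant under duality, by Lemma~\ref{le:fact} and
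the Tarski--Seidenberg theorem. The latter also gives (1)$\Rightarrow$(2). For
(3)$\Rightarrow$(1), apply Lemma~\ref{le:mid} to the successive averages of
each reduced circuit and use Proposition~\ref{pr:dual}.

Assume (2), and let $(A,\beta)$ be reduced with barycentric coordinates
$\lambda$. For $u\in\R^{\cA\cup\cB}$, the vector $\exp u$ lies in the dual cone
exactly when $u_{\beta'}\le\sum_\alpha\lambda'_\alpha u_\alpha$ for all
circuits $(A',\beta')$. Put $u_\gamma=\dist(\gamma,\conv A)$ for
$\gamma\ne\beta$, and $u_\beta=\varepsilon>0$. This violates the inequality of
$(A,\beta)$. The inequalities with $\beta'\ne\beta$ hold, by convexity of the
distance function. For a circuit $(A',\beta)$ with $A'\neq A$, reducedness
forces $A'$ to contain a point outside $\conv A$. So its inequality holds as
well if $\varepsilon$ is small.

The vector $u^\circ_\gamma=\|\gamma\|^2$ satisfies all inequalities strictly.
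Hence, at some point between $u$ and $u^\circ$, the inequality of $(A,\beta)$
is tight and all others are strict. Therefore $\exp$ maps an open subset of the
hyperplane $u_\beta=\sum_\alpha\lambda_\alpha u_\alpha$ into the boundary of
the dual cone. By (2), a non-zero polynomial $\sum_\eta c_\eta v^\eta$ vanishes
on this boundary. Exponentials of distinct linear functionals are linearly
independent on open sets. So two distinct integer vectors $\eta,\eta'$ define
the same functional on the hyperplane. Thus $\eta-\eta'$ is a non-zero multiple
of the normal vector $(\lambda,-1)$, and $\lambda$ is rational.
\end{proof}

\section{Conclusion and open questions}

In every fixed dimension $n\ge2$, the worst-case size of a second-order
representation of a rational $\Sc$-cone grows with the exponent $n$ in the
number of terms. This is smaller by two than the exponent for the number of
reduced circuits. Outside the rational case, the reduced circuits decide
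whether a representation exists.

We do not know whether the factor $\log H$ in Theorem~\ref{th:upper}(2) has to
multiply $m^n$, or whether it can be confined to a term of lower order in $m$.
Also, our lower bound uses sparse supports with many degenerate circuits. It
leaves open the optimal exponent for supports in general position, and it does
not decide Averkov's question \cite{averkov} on the optimal size for the SONC
cone of all polynomials up to a given degree.

\begin{thebibliography}{99}

\bibitem{averkov} G.~Averkov. Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization.
\emph{SIAM J. Appl. Algebra Geom.} 3, 2019.

\bibitem{bn} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex
Optimization}. SIAM, 2001.

\bibitem{bma} V.~Blanco and M.~Mart\'inez-Ant\'on. On minimal extended
representations of generalized power cones. \emph{SIAM J. Optim.} 34, 2024.

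\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{cs} V.~Chandrasekaran and P.~Shah. Relative entropy relaxations for
signomial optimization. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{evertse} J.-H.~Evertse. Points on subvarieties of tori. In \emph{A
Panorama of Number Theory or The View from Baker's Garden}. Cambridge
University Press, 2002.

\bibitem{ess} J.-H.~Evertse, H.~P.~Schlickewei and W.~M.~Schmidt. Linear
equations in variables which lie in a multiplicative group.
\emph{Ann. of Math.} 155, 2002.

\bibitem{gpt} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas. Lifts of convex sets
and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{idw} S.~Iliman and T.~de Wolff. Amoebas, nonnegative polynomials and
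sums of squares supported on circuits. \emph{Res. Math. Sci.} 3, 2016.

\bibitem{knt} L.~Katth\"an, H.~Naumann and T.~Theobald. A unified framework of
SAGE and SONC polynomials and its duality theory. \emph{Math. Comp.} 90, 2021.
arXiv:1903.08966.

\bibitem{ls} A.~Lin and K.~Swanepoel. On sets defining few ordinary
hyperplanes. \emph{Discrete Anal.}, 2020. arXiv:1808.10849.

\bibitem{mw} V.~Magron and J.~Wang. SONC optimization and exact nonnegativity
certificates via second-order cone programming. \emph{J. Symbolic Comput.} 115,
2023. See also arXiv:1906.06179.

\bibitem{mnt} R.~Murray, H.~Naumann and T.~Theobald. Sublinear circuits and the
constrained signomial nonnegativity problem. \emph{Math. Program.} 198, 2023.
arXiv:2006.06811.

\bibitem{nt} H.~Naumann and T.~Theobald. The $\Sc$-cone and a primal-dual view
on second-order representability. arXiv:2003.09495, 2020.

\bibitem{reznick} B.~Reznick. Forms derived from the arithmetic-geometric
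inequality. \emph{Math. Ann.} 283, 1989.

\bibitem{rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{scheiderer} C.~Scheiderer. Spectrahedral shadows.
\emph{SIAM J. Appl. Algebra Geom.} 2, 2018.

\bibitem{wang} J.~Wang. Weighted geometric mean, minimum mediated set, and
optimal simple second-order cone representation. \emph{SIAM J. Optim.} 34,
2024. arXiv:2206.05924.

\end{thebibliography}

\end{document}
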